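# Weierstrass and Euler–Lagrange conditions in the generalized Bolza problem under a one-sided estimate at the optimal velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove necessary conditions for a $W^{1,1}$-local minimum in the generalized Bolza problem with a lower semicontinuous Lagrangian. We assume a one-sided summable estimate at the optimal velocity and, if the endpoint cost is not Lipschitz, local boundedness of the Lagrangian at enough times near both ends of the interval. The Weierstrass condition is obtained without continuity in the state, in terms of limits of averages, at every velocity where the Lagrangian is locally bounded in the state. The Euler–Lagrange inclusion holds on any prescribed set of times over which the pointwise Lipschitz modulus in the state is summable. If the subdifferentials of the off-integral terms are convexified, finiteness of the modulus suffices. The results contain and strengthen a theorem of Ioffe.

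*2020 Mathematics Subject Classification:* 49K05, 49K21, 49J52.
*Key words:* Bolza problem, Weierstrass condition, Euler–Lagrange inclusion, discontinuous Lagrangian.

## 1. Introduction

This paper concerns local minima of

$$J(x)=\ell(x(0),x(T))+\varphi(x)+\int_0^T L(t,x(t),\dot x(t))\,dt$$

among *arcs*, that is, absolutely continuous functions $x:[0,T]\to\mathbb R^n$. The data are as follows:

- $\ell:\mathbb R^{2n}\to(-\infty,\infty]$ is lower semicontinuous (lsc);
- $\varphi$ is a locally Lipschitz function on $C=C([0,T],\mathbb R^n)$;
- $L$ is a *normal integrand*: it takes values in $(-\infty,\infty]$, is $\mathcal L\otimes\mathcal B$-measurable, and is lsc in $(x,v)$.

We put $J(x)=\infty$ if the endpoint term is infinite or the positive part of the integrand is not summable.

The problem goes back to Rockafellar [19] and Clarke [5]. The Euler–Lagrange inclusion with convexification in one variable only was developed in [15, 17, 18, 22], and Clarke [8] proved it under very general pseudo-Lipschitz and Tonelli–Morrey hypotheses. Ioffe [12] introduced the term $\varphi$ and enlarged the set of velocities at which the Weierstrass inequality can be asserted; see also [2, 14]. For the Bolza problem he went further in [13, Theorem 2.2]. There the inequality is obtained at velocities $u$ for which $L(t,\cdot,u)$ is continuous on some ball around the optimal state, under a summable Lipschitz condition on a tube and a nonsingularity assumption.

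We strengthen that theorem in two directions. First, continuity of $L(t,\cdot,u)$ is replaced by local boundedness, with an upper limit of averages in place of the value of $L$. Second, the Lipschitz condition on a tube is replaced by an upper estimate at the single velocity $\dot{\bar x}(t)$ and a pointwise Lipschitz modulus. The modulus need not be summable if the subdifferentials of $\ell$ and $\varphi$ are convexified. Nonsingularity is not assumed. We retain, in a weaker form, the alternative of [13] that either $\ell$ is Lipschitz or the optimal velocity is interior to the domain of $L$.

Section 2 states the results, compares them with earlier work and gives examples that mark their limits. Section 3 collects the tools, including a relaxation theorem for almost every translate of an arc. The first theorem is proved in Section 4 and the others in Section 5.

**Notation:**

- $B(x,r)$ is a closed ball, $B=B(0,1)$, and $\operatorname{av}_E g$ is the mean value of $g$ over $E$;
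- $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$ and $\|x\|_{1,2}^2=|x(0)|^2+\|\dot x\|_2^2$;
- $\partial$, $\partial_G$ and $\partial_c$ are the limiting subdifferential, the $G$-subdifferential and Clarke's generalized gradient;
- subdifferentials of integrands are taken in $(x,v)$, and measures are $\mathbb R^n$-valued Radon measures on $[0,T]$.

## 2. Statements of main results

Fix an arc $\bar x$ and put $\bar L(t)=L(t,\bar x(t),\dot{\bar x}(t))$. Let $\Omega$ be the set of $t$ for which $L(t,\cdot,\cdot)$ is bounded above near $(\bar x(t),\dot{\bar x}(t))$. The bound and the neighborhood may depend on $t$. We use three hypotheses.

- **(A1)** $\ell$ is lsc, $\varphi$ is Lipschitz near $\bar x$ in $C$, $L$ is a normal integrand, and $J(\bar x)$ is finite.
- **(A2)** There are $\varepsilon_0>0$ and a summable $k\ge0$ such that for a.e. $t$
$$L(t,x,\dot{\bar x}(t))\le \bar L(t)+k(t)|x-\bar x(t)|\qquad\text{for all }x\in B(\bar x(t),\varepsilon_0).$$
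- **(A3)** Either $\ell$ is Lipschitz near $(\bar x(0),\bar x(T))$, or $\Omega$ has positive measure in every neighborhood of $0$ and in every neighborhood of $T$.

The *pointwise modulus* $\kappa(t)\in[0,\infty]$ is the infimum of the $K\geq 0$ such that
$$L(t,x',v)\le L(t,x,v)+K|x-x'|$$
for all $x,x'$ near $\bar x(t)$ and all $v$ near $\dot{\bar x}(t)$. Again the neighborhoods may depend on $t$. Put
$$\Gamma(t,p)=\operatorname{conv}\{q:(q,p)\in\partial L(t,\bar x(t),\dot{\bar x}(t))\}.$$

Next we define the function that enters the Weierstrass condition. For a Borel function $g$ bounded near $z\in\mathbb R^n$, let
$$g^\sharp(z)=\sup_{N\in\mathbb N}\ \limsup_{r\downarrow0}\ \sup_{|y-z|\le Nr}\ \operatorname{av}_{B(y,r)}g .$$
This number does not exceed the approximate upper limit of $g$ at $z$, and it equals $g(z)$ at Lebesgue points. For $\gamma\ge0$ let
$$L_\gamma(t,x,u)=\min\Big\{\sum_{i=0}^n\theta_iL(t,x,v_i):\ \theta_i\ge0,\ \sum\theta_i=1,\ \sum\theta_iv_i=u,\ v_i\in B(u,\gamma)\Big\},$$
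with $0\cdot\infty=0$. Thus $L_\gamma\le L_0=L$.

Call $\gamma$ *admissible* for $(t,u)$ if $L(t,\cdot,\cdot)$ is bounded above on $U\times B(u,\gamma)$ for some neighborhood $U$ of $\bar x(t)$. With $\inf\emptyset=\infty$, set
$$L^\sharp(t,u)=\inf\{L_\gamma(t,\cdot,u)^\sharp(\bar x(t)):\gamma\text{ admissible for }(t,u)\}.$$
Taking $\gamma=0$ shows that $L^\sharp(t,u)\le L(t,\bar x(t),u)$ whenever $L(t,\cdot,u)$ is bounded near $\bar x(t)$ and approximately continuous at that one point.

**Theorem 2.1.** *Let $\bar x$ be a $W^{1,1}$-local minimizer of $J$ satisfying (A1)–(A3). Let $S\subset[0,T]$ be measurable with $\int_S\kappa\,dt<\infty$. Then there are a measure $\nu$, a summable $q$ and a function $p$ of bounded variation such that*

$$p(t)=p(0)+\nu([0,t))+\int_0^tq(\tau)\,d\tau,\tag{1}$$

$$\nu\in\partial_G\varphi(\bar x),\qquad (p(0),-p(T)-\nu(\{T\}))\in\partial\ell(\bar x(0),\bar x(T)),\tag{2}$$

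$$L^\sharp(t,u)-\bar L(t)\ge\langle p(t),u-\dot{\bar x}(t)\rangle\quad\text{for all }u\in\mathbb R^n,\ \text{a.e. on }[0,T].\tag{3}$$

*Moreover, $|q(t)|\le k(t)$ a.e. outside $S$, and a.e. on $S$*

$$q(t)\in\Gamma(t,p(t)).\tag{4}$$

The second theorem dispenses with summability of $\kappa$.

**Theorem 2.2.** *Let $\bar x$ be a $W^{1,1}$-local minimizer of $J$ satisfying (A1)–(A3). Then there are $\nu,q,p$ satisfying (1), (3) and*

$$\nu\in\partial_c\varphi(\bar x),\qquad (p(0),-p(T)-\nu(\{T\}))\in\overline{\operatorname{conv}}\,\partial\ell(\bar x(0),\bar x(T)),\tag{2'}$$

*such that $|q(t)|\le k(t)$ a.e. on $[0,T]$ and (4) holds for a.e. $t$ with $\kappa(t)<\infty$.*

Conditions (2) and (2') coincide when, for example, each of $\ell$ and $\varphi$ is convex or continuously differentiable. This includes the fixed endpoint problem with $\varphi=0$.

The third theorem recovers the classical inequality from (3) away from a negligible set of states.

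**Theorem 2.3.** *For every normal integrand $L$ there are Lebesgue null sets $Z(t)\subset\mathbb R^n$, depending only on $L$, with the following property. If the inequalities (3) hold at $t$ and $\bar x(t)\notin Z(t)$, then*

$$L(t,\bar x(t),u)-\bar L(t)\ge\langle p(t),u-\dot{\bar x}(t)\rangle\tag{5}$$

*for every $u$ such that $L(t,\cdot,\cdot)$ is bounded above near $(\bar x(t),u)$. If $L(t,\cdot,\cdot)$ is locally bounded, this means every $u\in\mathbb R^n$.*

Weak minima are covered as well. If $\bar x$ is only a $W^{1,\infty}$-local minimizer, redefine $L$ as $+\infty$ for $|v-\dot{\bar x}(t)|>\delta$, with $\delta$ small. The theorems then apply, and only the Weierstrass condition is affected by the change.

**Relation to earlier results.** Besides (A1), Theorem 2.2 of [13] assumes the following.

1. For $x$ in a tube of constant radius about $\bar x(t)$ and $v$ in a ball about $\dot{\bar x}(t)$, the domain of $L(t,x,\cdot)$ is independent of $x$ and $L$ is $k_0(t)$-Lipschitz in $x$, with $k_0$ summable. On this part of the domain, $|L(t,\bar x(t),\cdot)|$ has a summable bound.
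2. Unless $\ell$ is Lipschitz, the domain contains the whole ball.
3. The problem is not singular at $\bar x$.

Its conclusions are (1), (2), (4), and (5) at velocities $u$ where $L(t,\cdot,u)$ is continuous near $\bar x(t)$. (The formula for $p$ is printed there without the constant of integration.) Assumption 1 gives (A2) and $\kappa\le k_0$, and assumptions 1 and 2 give (A3). Hence Theorem 2.1 with $S=[0,T]$ contains that theorem and shows that assumption 3 is superfluous. Example 2.4 shows that the conclusion is strictly stronger even under the hypotheses of [13].

The versions of (4) known to us, including those in [2, 8, 12, 14, 15, 17, 22], require a summable bound on a Lipschitz or pseudo-Lipschitz modulus along the optimal arc. Consider
$$L(t,x,v)=|v|+\min\{|x|,|v-x/t|\},\qquad 0<t\le1,\quad\bar x=0.$$
Here $(1/t,0)\in\partial L(t,0,0)$, so no such bound exists. Yet (A2) holds with $k=1$, and $\kappa(t)=1/t$ is finite, so Theorem 2.2 covers this Lagrangian. On the other hand, the theorems for differential inclusions let the domain of $L(t,x,\cdot)$ move with $x$ near $\dot{\bar x}(t)$. Our results do not contain them.

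The idea of demanding regularity only at the reference control is familiar from Łojasiewicz's refinement of the maximum principle. Sussmann [21] carries it much further and admits certain discontinuous ("integrally continuous") vector fields; for differentiable Lagrangians compare [10]. The adjoint equations in these works use derivatives in the state at the reference control, not the joint subdifferential in (4). For Lagrangians that are only Borel in $(x,v)$ but autonomous or Lipschitz in $t$, reparametrization gives Weierstrass-type inequalities along the ray through $\dot{\bar x}(t)$ [1, 9]. Condition (3) has no restriction on direction and needs only measurability in $t$.

In the following examples $T=1$, $\varphi=0$ and $\bar x=0$. In the first three, $n=1$.

**Example 2.4** (averages give the exact threshold). Let $g(x)=\sin(1/x)$ and $g(0)=-1$. For $0\le a\le1$ put
$$L(x,1)=g(x),\qquad L(x,v)=2|v|\ \ (v\ne1),\qquad \ell(x_0,x_1)=2x_0^2+2x_1^2-a(x_1-x_0).$$
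Conditions (1), (2), (4) amount to $p\equiv a$. For every such $a$, (5) holds at all $u\ne1$, so the conditions of [13] are satisfied. The inequality also holds at $u=1$ if $g(0)$ is replaced by $\limsup_{x\to0}g(x)=1$.

However, $|\int_0^xg|\le2x^2$, so $g^\sharp(0)=0$, and (3) excludes every $a>0$. For $a=0$, zero is a global minimizer because $L(x,v)\ge g(x)v$. In that case (5) fails at $u=1$, so the sets $Z(t)$ cannot be omitted.

**Example 2.5** (boundedness is needed in the definition of $L^\sharp$). Let $F\subset[0,1]$ be closed, nowhere dense and of positive measure, and let $\ell=0$. Put $L=0$ if $|v|\le1$, $L=-1$ if $v=2$ and $t-x\in F$, and $L=\infty$ otherwise.

Along an arc of finite cost, $y=t-x$ has $\dot y\ge0$ a.e. where $y\notin F$. It therefore cannot cross an interval disjoint from $F$ downwards, so it is nondecreasing. Thus $\dot x\le1$ a.e., zero is optimal, and $p=0$. For a.e. $t\in F$ the function $L(t,\cdot,2)$ is approximately continuous at $0$ with value $-1$, and (5) fails.

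**Example 2.6** ($k$ must be summable). Let $L=2|v|+t^{-1}(|x|-t)^+$ and $\ell=x_1$. Finite cost forces $x(0)=0$, so zero is optimal. Here $\kappa=0$ a.e., and the inequality in (A2) holds with $k=1/t$. But (4) gives $q=0$, while (2) gives $p(0)=0$ and $p(1)=-1$. The example also shows that the lower bound on the radius of the tube, imposed in [13, Theorem 2.2], cannot simply be omitted from [13, Theorem 2.1].

**Example 2.7** ((2') cannot be replaced by (2) in Theorem 2.2). The obstruction is of the kind found by Bressan [3].

For $z\in\mathbb R^2$, let $\Sigma(1,z)$ be the unit circle with the open arc of center $z/|z|$ and half-length $(\frac12-||z|-1|)^+$ removed. Put $\Sigma(s,z)=s\Sigma(1,z/s)$ for $s>0$ and $\Sigma(s,z)=\{0\}$ for $s\le0$. This map is Lipschitz in the Hausdorff metric, with a constant $C_0$. Since $z\notin\Sigma(1,z)$, there is $c>0$ with $d(z,\Sigma(s,z))\ge cs$ for all $(s,z)$.

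Fix $\tau>2C_0/c$. Write $x=(s,y,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, and let $f(s,y)$ be the projection of $\tau y$ onto $B(0,|s|)$. Let $L=|\dot z-f(s,y)|$ if $\dot s=0$ and $\dot y=0$, and $L=\infty$ otherwise. Let
$$\ell=-cs(1)+|z(0)|+d\big(\tau y(1),\Sigma(s(1),z(1))\big).$$
Then (A1)–(A3) hold with $k=1$, and $\kappa$ is bounded. Zero is optimal because $cs\le|z-f(s,y)|+d(\tau y,\Sigma(s,z))$.

A displacement of $(s,z)$ of length $\epsilon$ can be accompanied by a displacement of $y$ of length at most $C_0\epsilon/\tau$ so that the distance term does not increase. Its subgradients therefore satisfy $|(\xi_s,\xi_z)|\le C_0|\xi_y|/\tau$. Similarly, a displacement of $s$ can be offset in $L$ by one of $\dot z$ of no greater length. Hence (4) gives $|q_s|\le|p_z|$, as well as $q_z=0$.

Suppose that (1), (2), (4) hold with $|q|\le1$. Then $p_s(0)=0$, $p_y(0)=0$ and $|p_y(1)|\le1$. It follows that $|p_z|\le C_0/\tau$ and $|p_s(1)-c|\le C_0/\tau$. But also $|p_s(1)|\le|p_z|\le C_0/\tau$, which contradicts the choice of $\tau$.

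We do not know whether Theorem 2.2 holds with (2) if the bound $|q|\le k$ is given up.

## 3. Preliminaries

### 3.1. Subdifferentials

For an lsc function $f$ on a Euclidean space, $\partial f(z)$ consists of the limits of Fréchet subgradients at points $z_l\to z$ with $f(z_l)\to f(z)$ [20].

For a Lipschitz function $\psi$ on $C$, the Dini–Hadamard subdifferential $\partial^-\psi(z)$ consists of the measures $\mu$ such that
$$\langle\mu,h\rangle\le\liminf_{\epsilon\downarrow0}\epsilon^{-1}(\psi(z+\epsilon h)-\psi(z))\quad\text{for all }h\in C.$$
The set $\partial_G\psi(z)$ consists of the weak* limits of $\mu_l\in\partial^-\psi(z_l)$ with $z_l\to z$. We use the following facts about Lipschitz functions [6, 11].

- $\partial_G\psi(z)$ is weak* compact, and its weak* closed convex hull is $\partial_c\psi(z)$.
- $\partial_G(\psi_1+\psi_2)(z)\subset\partial_G\psi_1(z)+\partial_G\psi_2(z)$. In finite dimensions, where $\partial_G=\partial$, one summand may be merely lsc.
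- If $\psi(z)=\lambda(z(0),z(T))$, then $\partial_G\psi(z)=\{b_0\delta_0+b_1\delta_T:(b_0,b_1)\in\partial\lambda(z(0),z(T))\}$.
- The support function of $\partial_c\psi(z)$ is upper semicontinuous in $z$. Also $\psi(z)-\psi(0)=\langle\mu,z\rangle$ for some $\mu\in\partial_c\psi(\theta z)$ and $\theta\in(0,1)$ (Lebourg's theorem).

A bounded sequence of measures has a subsequence that converges weak* and whose distribution functions converge a.e. to that of the limit. With a measure $\mu$ and a function $q\in L^1$ we associate
$$P(t)=-\mu([t,T])-\int_t^Tq\,d\tau .$$
Identifying $q$ with the measure $q\,dt$, we have for every arc $x$

$$\langle\mu+q,x\rangle=-\langle P(0),x(0)\rangle-\int_0^T\langle P,\dot x\rangle\,dt.\tag{6}$$

Let $F$ be a normal integrand with $F(t,0,0)=0$, and put $\Gamma_F(t,p)=\operatorname{conv}\{q:(q,p)\in\partial F(t,0,0)\}$. Let $\Gamma_F^\delta(t,p)$ be the closed convex hull of all $q$ such that $(q,p')\in\partial F(t,x,v)$ for some $x,v,p'$ with
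$$|x|+|v|+|F(t,x,v)|+|p'-p|\le\delta .$$
The next statement is a variant of [15, Lemma 3].

**Proposition 3.1.** *Let $q_l\to q$ weakly in $L^1$. Suppose that for a.e. $t\in S$ the function $F(t,\cdot,\cdot)$ is Lipschitz in $x$ near the origin, uniformly in $v$, and that $d(q_l(t),\Gamma_F^\delta(t,p(t)))\to0$ for every $\delta>0$. Then $q(t)\in\Gamma_F(t,p(t))$ a.e. on $S$.*

*Proof.* By Mazur's lemma, suitable convex combinations of tails of $(q_l)$ converge to $q$ a.e. Hence $q(t)\in\bigcap_\delta\Gamma_F^\delta(t,p(t))$. For small $\delta$, the sets generating $\Gamma_F^\delta$ are bounded by the Lipschitz constant. The intersection of their closures is $\{q:(q,p(t))\in\partial F(t,0,0)\}$. Carathéodory's theorem completes the proof. ∎

### 3.2. Relaxation

We use the measurable projection theorem and Aumann's selection theorem without further comment. In particular, $\Omega$ and $\kappa$ are measurable. The minimum of a normal integrand over a compact set of parameters is normal [20, Chapter 14]. So is the supremum, because after composition with $\arctan$ a normal integrand is an increasing limit of Carathéodory functions.

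*Chattering* refers to the following standard fact. If measurable weights $\theta_i(t)\ge0$, finite in number, have sum one on a set $A$, then there is a sequence of measurable partitions of $A$ whose indicator functions converge weak* in $L^\infty$ to the $\theta_i$.

Chattering alone does not relax a functional that is discontinuous in $x$. The next proposition shows that relaxation is nevertheless possible along almost every translate. Its last step uses points of continuity as in the Baire category method; see Kirchheim [16].

**Proposition 3.2.** *Let $A\subset[0,T]$ be measurable, let $\gamma\in L^\infty(A)$, and let $G$ be a bounded normal integrand on $A\times\mathbb R^n\times B$. Let $\hat G(t,z,\cdot)$ be the convex envelope of $G(t,z,\cdot)$ on $B$. Given an arc $x$, put*
$$x_{h,w}(t)=x(t)+h+\int_{A\cap[0,t]}\gamma w\,d\tau$$
*for $h\in\mathbb R^n$ and measurable $w:A\to B$. Then for a.e. $h_0\in\mathbb R^n$ and every $\eta>0$ there are $h,w$ such that*
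$$\|x_{h,w}-x-h_0\|_\infty\le\eta,\qquad\int_AG(t,x_{h,w},w)\,dt\le\int_A\hat G(t,x+h_0,0)\,dt+\eta .$$

*Proof.* **1.** Let $|G|\le b$ and put
$$G_l(t,z,v)=\min_{v'\in B}\{G(t,z,v')+l|v-v'|\}.$$
These normal integrands are bounded by $b$, are $l$-Lipschitz in $v$, and increase to $G$.

Call $(h,w)$ *regular* if, with $y=x_{h,w}$, for every $l$ and a.e. $t\in A$,

$$\omega_l(t,r):=\operatorname{av}_{z\in B(y(t),r)}\ \sup_{v\in B}|G_l(t,z,v)-G_l(t,y(t),v)|\to0\quad\text{as }r\downarrow0.\tag{7}$$

By the Lipschitz property in $v$, (7) holds when $y(t)$ is a Lebesgue point of $G_l(t,\cdot,v)$ for all rational $v\in B$. By Fubini's theorem, for each $w$ the pair $(h,w)$ is regular for a.e. $h$.

Let $(h_0,0)$ be regular and put $c=\int_A\hat G(t,x+h_0,0)\,dt+\eta$. Let $Y$ be the set of regular pairs such that
$$\|w\|_\infty<1,\qquad\|x_{h,w}-x-h_0\|_\infty<\eta,\qquad\int_A\hat G(t,x_{h,w},w)\,dt<c .$$
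It contains $(h_0,0)$. With the weak $L^2$ topology for $w$, the closure $\bar Y$ is compact and metrizable, and $(h,w)\mapsto x_{h,w}\in C$ is continuous on it.

**2.** We claim that for each $l$ the pairs in $Y$ with $\int_AG_l(t,x_{h,w},w)\,dt<c$ are dense in $Y$.

Take $(h,w)\in Y$. Put $y=x_{h,w}$, $\sigma=1-\|w\|_\infty$ and $c'=\int_A\hat G(t,y,w)\,dt<c$. Represent $\hat G(t,y,w)$ by a measurable convex combination and chatter. This gives $w_i:A\to B$ with $w_i\to w$ weakly and $\int_AG(t,y,w_i)\,dt\to c'$.

Choose $\theta\in(0,1)$ with $c'+2(b+l)\theta T<c$, and an integer $m\ge\max\{l,2b/(\theta\sigma)\}$. Put $\tilde w_i=(1-\theta)w_i+\theta w$. Then for all $z$

$$\max\{\hat G(t,z,\tilde w_i),\,G_l(t,z,\tilde w_i)\}\le G_m(t,z,w_i)+2(b+l)\theta.\tag{8}$$

For $G_l$ this follows from $|\tilde w_i-w_i|\le2\theta$. For $\hat G$, let $v'$ attain the minimum defining $G_m(t,z,w_i)$. Then $|w_i-v'|\le2b/m\le\theta\sigma$, so
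$$\tilde w_i=(1-\theta)v'+\theta v'',\qquad v''=w+(1-\theta)(w_i-v')/\theta\in B.$$
Hence $\hat G(t,z,\tilde w_i)\le G(t,z,v')+2b\theta$, which proves (8).

Put $y_i=x_{h,\tilde w_i}$ and $r_i=\|y_i-y\|_\infty+1/i$, so that $r_i\to0$. Since $B(y_i(t),r_i)\subset B(y(t),2r_i)$,
$$\operatorname{av}_{h'\in B(0,r_i)}\int_AG_m(t,y_i+h',w_i)\,dt\le\int_AG(t,y,w_i)\,dt+2^n\int_A\omega_m(t,2r_i)\,dt .$$
The right side tends to $c'$ by (7) and dominated convergence. Choose $h_i'\in B(0,r_i)$ such that $(h+h_i',\tilde w_i)$ is regular and the inner integral on the left does not exceed its mean. By (8), for large $i$ these pairs lie in $Y$ and satisfy the required inequality. They converge to $(h,w)$, and the claim follows.

**3.** The function $(h,w)\mapsto\|w\|_2$ is lsc on $\bar Y$. By Baire's theorem it has a point of continuity $(h,w)\in\bar Y$. By step 2 there are $(h_l,w_l)\in Y$ converging to this point with $\int_AG_l(t,x_{h_l,w_l},w_l)\,dt<c$.

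Weak convergence and convergence of norms give $w_l\to w$ in $L^2$, hence a.e. along a subsequence. Since $G_m\le G_l$ for $l\ge m$, Fatou's lemma gives $\int_AG_m(t,x_{h,w},w)\,dt\le c$ for every $m$. It remains to let $m\to\infty$. ∎

## 4. Proof of Theorem 2.1

After a translation and subtraction of the optimal values, we may assume that $\bar x=0$, $\bar L=0$, $\ell(0)=0$ and $\varphi(0)=0$. By extension from a neighborhood of zero, we may take $\varphi$ to be globally Lipschitz, and likewise $\ell$ in the first case of (A3).

### 4.1. Reduction of the problem

We construct a sequence of problems with Lipschitz dependence on $x$ for which zero is optimal. About $S$, this subsection uses only that $\kappa<\infty$ a.e. on $S$.

**1. Test velocities.** For $m\in\mathbb N$ consider the set of $(t,u,\gamma,c)$ with $\gamma\ge0$ such that
$$|u|+\gamma+|c|\le m,\qquad|L(t,\cdot,\cdot)|\le m\ \text{ on }B(0,1/m)\times B(u,\gamma),\qquad L_\gamma(t,\cdot,u)^\sharp(0)<c .$$
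This set is $\mathcal L\otimes\mathcal B$-measurable. Indeed, writing $v=u+\gamma w$ with $w\in B$, we can apply the remarks opening Subsection 3.2. The averages defining $g^\sharp$ are continuous in center and radius, so countably many of them suffice. Since lsc functions are bounded below on compact sets, every $(t,u,c)$ with $c>L^\sharp(t,u)$ occurs for some $\gamma$ and $m$.

Take a measurable selection from the intersection of each of these sets with each rational box in $(u,c)$. We obtain measurable sets $\Delta_i$, integers $m_i$ and measurable functions $(u_i,\gamma_i,c_i)$ on $\Delta_i$ satisfying the three conditions with $m=m_i$. For a.e. $t$, the points $(u_i(t),c_i(t))$ with $t\in\Delta_i$ are dense in $\{(u,c):c>L^\sharp(t,u)\}$. Thus (3) will follow from

$$\langle p(t),u_i(t)\rangle\le c_i(t)\quad\text{a.e. on }\Delta_i,\qquad i=1,2,\dots\tag{9}$$

Now fix an integer $j$ with $1/j<\min\{\varepsilon_0,T/2\}$, and put $I=[1/j,T-1/j]$. The objects constructed below depend on $j$.

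**2. The endpoint term.** There is a Lipschitz function $\lambda$ with $\lambda(0)=0$ and $\partial\lambda(0)\subset\partial\ell(0)$ such that

$$\lambda(y(0),y(T))+\varphi(y)+\int_IL(t,y,\dot y)\,dt+\int_{[0,T]\setminus I}k|y|\,dt\ge0\tag{10}$$

for all arcs $y$ of small $W^{1,1}$-norm with $\dot y=0$ off $I$.

If $\ell$ is Lipschitz, take $\lambda=\ell$ and use (A2). Otherwise (A3) gives an integer $m$ and, in each component of $[0,T]\setminus I$, a set of positive measure on which $L(t,x,v)\le m$ for $|x|,|v|\le1/m$.

Let $e\in\mathbb R^{2n}$ satisfy $|e|\le\rho_1$, where $\rho_1$ is small, and put $d=|e-(y(0),y(T))|$. We alter $y$ off $I$ so that its endpoints become $e$, using constant velocities of length $1/m$ on subsets of the two sets, each of measure at most $md$. The change is at most $d$ in $C$ and at most $3d$ in $W^{1,1}$. Minimality and (A2) then give (10) with $\ell(e)+C_1d$ as its first term, where $C_1=\operatorname{Lip}\varphi+\|k\|_1+2m^2$. Hence (10) holds for
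$$\lambda(e')=\min_{|e|\le\rho_1}\{\ell(e)+(C_1+1)|e-e'|\}.$$

Taking $y=0$ shows that $\ell(e)\ge-C_1|e|$. Therefore $\lambda(0)=0$, and as $e'\to0$ the minimizing $e$ satisfy $e\to0$ and $\ell(e)\to0$. For such $e$ and small $z$,
$$\ell(e+z)-\ell(e)\ge\lambda(e'+z)-\lambda(e').$$
So Fréchet subgradients of $\lambda$ at $e'$ are Fréchet subgradients of $\ell$ at $e$, and $\partial\lambda(0)\subset\partial\ell(0)$.

Put
$$\psi_0(x)=\lambda(x(0),x(T))+\varphi(x),\qquad\psi(x)=\psi_0(x)+\|x\|_\infty/j .$$

**3. Small velocities.** Let $S_j$ be the set of $t\in S\cap I$ such that
$$-1\le L(t,x',v)\le L(t,x,v)+j|x-x'|\quad\text{for all }x,x',v\in B(0,1/j).$$
The sets $S_j$ increase to $S$ up to a null set. For $|x|\le1/j$ define $V(t)$ and $M_0(t,x,v)$, $v\in V(t)$, as follows:

- if $t\in S_j$, then $V(t)=\{v\in B(0,1/j):L(t,0,v)\le1\}$ and $M_0=L$;
- if $t\notin S_j$, then $V(t)=\{0\}$ and $M_0=k(t)|x|$.

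Then $M_0\ge L$, $M_0(t,x,0)\le k(t)|x|$ and $|M_0|\le2+k(t)$. Also $M_0$ is Lipschitz in $x$ with constant $K(t)=j+k(t)$.

**4. Averaging over translations.** Fix an integer $N\ge j(1+2\operatorname{Lip}\psi_0+2\|K\|_1)$. For $t\in\Delta_i$ and all small $r>0$,

$$\operatorname{av}_{B(z,r)}L_{\gamma_i(t)}(t,\cdot,u_i(t))\le c_i(t)\quad\text{whenever }|z|\le Nr.\tag{11}$$

Choose $r_0>0$ and measurable sets $\Delta_{ij}\subset\Delta_i\cap I$, $i\le j$, such that (11) holds on $\Delta_{ij}$ for all $r\le r_0$ and $(\Delta_i\cap I)\setminus\Delta_{ij}$ has measure at most $2^{-j}$. By the Borel–Cantelli lemma, a.e. $t\in\Delta_i$ lies in $\Delta_{ij}$ for all large $j$.

Consider an arc $x$ and a measurable partition $A_0,\dots,A_j$ of $[0,T]$ such that $\dot x\in V(t)$ on $A_0$, while $A_i\subset\Delta_{ij}$ and $\dot x=u_i$ on $A_i$ for $i\ge1$. Put $A=A_1\cup\dots\cup A_j$. We claim that there is $\rho\in(0,1/j)$ such that

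$$\psi(x)+\int_{A_0}M_0(t,x,\dot x)\,dt+\sum_{i=1}^j\int_{A_i}c_i\,dt\ge0\tag{12}$$

whenever $\|x\|_{1,1}\le\rho$ and $\operatorname{meas}A\le\rho$.

Take $r$ with $\|x\|_\infty<Nr\le2\rho$. For $t\in A_i$ put $\gamma=\gamma_i$ and
$$G(t,z,w)=L(t,z,u_i(t)+\gamma_i(t)w),\qquad|z|\le1/m_i .$$
Extend $G$ to all $z$ by composition with the projection onto this ball. If $\rho$ is small, then $r\le r_0$, and all states occurring below lie in these balls and in $B(0,1/j)$. There $\hat G(t,z,0)=L_{\gamma_i}(t,z,u_i)$.

By (11) and Fubini's theorem,
$$\int_A\hat G(t,x+h_0,0)\,dt\le\sum_i\int_{A_i}c_i\,dt$$
for a set of $h_0\in B(0,r)$ of positive measure. Proposition 3.2 with $\eta=r$ gives an arc $y$ such that
$$\|y-x\|_\infty\le2r,\qquad\dot y=\dot x\ \text{ on }A_0,\qquad\int_AL(t,y,\dot y)\,dt\le\sum_i\int_{A_i}c_i\,dt+r .$$
We have $\dot y=0$ off $I$ and $\|y\|_{1,1}\le\rho+2r+\rho\max_{i\le j}m_i$. So (10) applies if $\rho$ is small. By the Lipschitz properties of $\psi_0$ and $M_0$ and the choice of $N$, it gives
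$$0\le\psi_0(x)+\int_{A_0}M_0(t,x,\dot x)\,dt+\sum_i\int_{A_i}c_i\,dt+Nr/j .$$
Letting $Nr\downarrow\|x\|_\infty$ proves (12).

**5. The reduced problem.** Let $R=\max_{i\le j}m_i$, and take any $\alpha\in(0,1/j)$ with $\alpha(1+RT)<\rho$. Let $\pi$ be the projection onto $B(0,\rho)$. Define $M(t,x,v)$ as the least of the numbers
$$\begin{aligned}&M_0(t,\pi x,v)&&\text{if }v\in V(t)\text{ and }|v|\le\alpha,\\&\alpha c_i(t)+k(t)|\pi x|&&\text{if }i\le j,\ t\in\Delta_{ij}\text{ and }v=\alpha u_i(t),\end{aligned}$$
and as $+\infty$ if none applies.

This is a normal integrand. Its domain in $v$ is independent of $x$ and lies in $B(0,\alpha R)$. On the domain, $|M|$ has a summable bound and $M$ is $K(t)$-Lipschitz in $x$. Also $M(t,x,0)\le k(t)|x|$.

Let $X$ be the set of arcs with $|x(0)|\le\alpha$ and $|\dot x|\le\alpha R$ a.e. Then

$$\psi(x)+\int_0^TM(t,x,\dot x)\,dt\ge0\quad\text{for all }x\in X.\tag{13}$$

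To see this, suppose that the integral is finite, and split $[0,T]$ into sets $E_0,\dots,E_j$ according to which number gives $M$. For $i\ge1$ choose $A_i^l\subset E_i$ whose indicators converge weak* to $\alpha1_{E_i}$. Let $x^l(0)=x(0)$, and let $\dot x^l$ equal $\dot x$ on $E_0$, $u_i$ on $A_i^l$, and zero elsewhere. Then $x^l\to x$ uniformly and $\|x^l\|_{1,1}\to\|x\|_{1,1}<\rho$. The limiting total measure of the $A_i^l$ is at most $\alpha T<\rho$. So (12) applies for large $l$, and passage to the limit gives (13).

Taking $x=0$ in (13) shows that $M(t,0,0)=0$ a.e. In particular $c_i(t)\ge0$ for a.e. $t\in\Delta_{ij}$ with $u_i(t)=0$. The second line in the definition of $M$ therefore has no effect near $(0,0)$. For a.e. $t\in S_j$ it follows that $\min\{M,\frac12\}=\min\{L,\frac12\}$ near $(0,0)$. Hence, for a.e. $t$ and all $p$,

$$\Gamma_M(t,p)=\Gamma(t,p)\ \text{ if }t\in S_j,\qquad\Gamma_M(t,p)\subset B(0,k(t))\ \text{ if }t\notin S_j.\tag{14}$$

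### 4.2. Analysis

Call $(\mu,q)$ a *multiplier* of the reduced problem if the associated function $P$ satisfies $P(0)=0$ and, for a.e. $t$,

$$q(t)\in\Gamma_M(t,P(t)),\qquad M(t,0,v)+|v|^2\ge\langle P(t),v\rangle\quad\text{for all }v.\tag{15}$$

The term $|v|^2$ will be needed only in Section 5.

**1. There is a multiplier with $\mu\in\partial_G\psi(0)$.** This is essentially the known Lipschitz case [12, 13]. We include a proof by decoupling in the manner of Clarke [7].

For $\eta\in(0,1)$ and $\sigma\ge1/\eta$ put
$$\psi_\eta(x)=\min_{z\in W^{1,2}}\{\psi(z)+\eta\|z\|_{1,2}^2+\sigma\|z-x\|_2^2\},$$
$$M_\eta(t,x,v)=\min_y\{M(t,y,v)+\sigma K(t)|y-x|^2\}.$$
For $x\in X$ a minimizing $z$ exists, because $W^{1,2}$ embeds compactly in $C$. It satisfies
$$\eta\|z\|_{1,2}^2+\sigma\|z-x\|_2^2\le\eta\|x\|_{1,2}^2+(\operatorname{Lip}\psi)\|z-x\|_\infty .$$
For fixed $\eta$, these $z$ are therefore bounded in $W^{1,2}$, and $\|z-x\|_2\to0$ as $\sigma\to\infty$, uniformly in $x\in X$. By equicontinuity we can fix $\sigma=\sigma(\eta)$ so that always $\|z-x\|_\infty\le\eta$. The same inequality then bounds $\|z\|_{1,2}$ independently of $\eta$. For $v$ in the domain of $M$, a minimizing $y$ satisfies $|y-x|\le1/\sigma$.

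The functional $J_\eta(x)=\psi_\eta(x)+\int M_\eta(t,x,\dot x)\,dt$ is lsc on the complete space $(X,\|\cdot\|_{1,1})$. We have $J_\eta(0)\le0$, and (13) gives $J_\eta\ge-C_2\eta$ with $C_2=\operatorname{Lip}\psi+\|K\|_1$. By Ekeland's principle, some $x_\eta$ with $\|x_\eta\|_{1,1}\le C_2\sqrt\eta$ minimizes $J_\eta+\sqrt\eta\,\|\cdot-x_\eta\|_{1,1}$ on $X$.

Let $z_\eta$ and a measurable $y_\eta$ attain the inner minima for $x_\eta$. Put
$$\xi_\eta=2\sigma(x_\eta-z_\eta),\qquad q_\eta=2\sigma K(x_\eta-y_\eta),\qquad p_\eta(t)=-\int_t^T(\xi_\eta+q_\eta)\,d\tau .$$
Then $|q_\eta|\le2K$, and $(x_\eta,y_\eta)$ minimizes over $X\times L^\infty$ the functional
$$\sigma\|z_\eta-x\|_2^2+\int_0^T\big(M(t,y,\dot x)+\sigma K|y-x|^2\big)\,dt+\sqrt\eta\,\|x-x_\eta\|_{1,1}.$$
For small $\eta$, adding constants to $x_\eta$ gives $|p_\eta(0)|\le\sqrt\eta$.

Now replace $(y_\eta,\dot x_\eta)$ on a set $E$ by a bounded measurable pair $(y,v)$ with $v$ in the domain of $M$. The arc moves by $O(\operatorname{meas}E)$. Expanding the squares shows that the functional changes by
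$$\int_E\big(\Phi_t(y,v)-\Phi_t(y_\eta,\dot x_\eta)\big)\,dt+o(\operatorname{meas}E),$$
where
$$\Phi_t(y,v)=M(t,y,v)+\sigma K(t)|y-x_\eta(t)|^2-\langle p_\eta(t),v\rangle+\sqrt\eta\,|v-\dot x_\eta(t)| .$$
By measurable selection, $(y_\eta(t),\dot x_\eta(t))$ minimizes $\Phi_t$ for a.e. $t$. Thus

$$(q_\eta(t),p')\in\partial M(t,y_\eta(t),\dot x_\eta(t))\quad\text{for some }p'\in B(p_\eta(t),\sqrt\eta).\tag{16}$$

By minimality of $z_\eta$, the linear form
$$h\mapsto\int_0^T\langle\xi_\eta,h\rangle\,dt-2\eta\langle z_\eta,h\rangle_{1,2}$$
is majorized on $W^{1,2}$ by the lower directional derivative of $\psi$ at $z_\eta$. Since $\psi$ is Lipschitz on $C$ and $W^{1,2}$ is dense in $C$, the form extends to a measure $\mu_\eta\in\partial^-\psi(z_\eta)$. By (6), the function associated with $(\mu_\eta,q_\eta)$ equals $p_\eta+2\eta\dot z_\eta$ a.e., and its value at $0$ is $p_\eta(0)+2\eta z_\eta(0)$.

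Along a sequence $\eta\to0$ we may assume that $\mu_\eta\to\mu\in\partial_G\psi(0)$ weak*, that $q_\eta\to q$ weakly in $L^1$, and that $p_\eta\to P$ and $\dot x_\eta\to0$ a.e. Here $P$ is associated with $(\mu,q)$, and $P(0)=0$. Comparing the minimum of $\Phi_t$ with $\Phi_t(x_\eta(t),v)$ and using lower semicontinuity, we obtain for all $v$
$$0\le\liminf M(t,y_\eta,\dot x_\eta)\le\limsup M(t,y_\eta,\dot x_\eta)\le M(t,0,v)-\langle P(t),v\rangle .$$
This gives the inequality in (15). With $v=0$ it also gives $M(t,y_\eta,\dot x_\eta)\to0$. The inclusion in (15) now follows from (16) and Proposition 3.1.

**2. Passage to the limit in $j$.** Let $(\mu_j,q_j)$ be the multiplier just found. By the sum rule,
$$\mu_j=b_{0j}\delta_0+b_{1j}\delta_T+\nu_j,\qquad(b_{0j},b_{1j})\in\partial\ell(0),\qquad d(\nu_j,\partial_G\varphi(0))\le1/j .$$
Since $P_j(0)=0$, for $0<t\le T$ we have

$$P_j(t)=b_{0j}+\nu_j([0,t))+\int_0^tq_j\,d\tau,\qquad b_{0j}+b_{1j}+\nu_j([0,T])+\int_0^Tq_j\,dt=0.\tag{17}$$

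By (14), $|q_j|\le k+\kappa$ on $S$ and $|q_j|\le k$ off $S$. This bound is summable. Taking $v=\alpha u_i(t)$ in (15) gives

$$\langle P_j(t),u_i(t)\rangle\le c_i(t)+m_i^2/j\quad\text{a.e. on }\Delta_{ij}.\tag{18}$$

The sequence $(b_{0j})$ is bounded. This is clear if $\ell$ is Lipschitz. Otherwise suppose that $|b_{0j}|\to\infty$ and $b_{0j}/|b_{0j}|\to b$ along a subsequence. Then (17) and (18) give $\langle b,u_i(t)\rangle\le0$ a.e. on $\Delta_i$, for every $i$. But for $t\in\Omega$ we have $L^\sharp(t,\cdot)<\infty$ near zero, so for a.e. such $t$ the $u_i(t)$ are dense in a neighborhood of zero. As $\Omega$ has positive measure, $b=0$, a contradiction.

By (17), $(b_{1j})$ is bounded too. Along a subsequence,
$$(b_{0j},b_{1j})\to(b_0,b_1)\in\partial\ell(0),\qquad\nu_j\to\nu\in\partial_G\varphi(0)\ \text{weak*},\qquad q_j\to q\ \text{weakly in }L^1 .$$
We may also assume that $P_j\to p$ a.e., where $p$ is given by (1) with $p(0)=b_0$. The second relation in (17) gives $b_1=-p(T)-\nu(\{T\})$, which proves (2). Inequality (18) gives (9), and hence (3). The bound $|q|\le k$ off $S$ passes to the weak limit. Finally, for a.e. $t\in S$ we have $q_j(t)\in\Gamma(t,P_j(t))$ for all large $j$, so Proposition 3.1 gives (4). ∎

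## 5. Proofs of the other theorems

### 5.1. Proof of Theorem 2.2

Apply Subsection 4.1 with $S=\{t:\kappa(t)<\infty\}$. The multipliers constructed above need no longer have a common summable bound. We shall instead find multipliers with $|q|\le k$ by a fixed point argument.

**1. The off-integral terms.** Fix $j$. Let $\mathcal F_j$ be the weak* closed convex hull of the sets $\partial_c\varphi(x)$ with $\|x\|_\infty\le1/j$. Let $\mathcal N$ be the set of measures
$$b_0\delta_0+b_1\delta_T+\nu'+\nu'',\qquad(b_0,b_1)\in\operatorname{conv}\partial\lambda(0),\quad\nu'\in\mathcal F_j,\quad\|\nu''\|\le2/j .$$
It is convex and weak* compact. By Lebourg's theorem and upper semicontinuity of $\partial_c\lambda$, we can choose $\alpha$ so small that

$$\psi(x)\le\max_{\mu\in\mathcal N}\langle\mu,x\rangle\quad\text{for all }x\in X.\tag{19}$$

We show that the reduced problem has a multiplier with $\mu\in\mathcal N$ and $|q|\le k$.

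**2. A pointwise inequality.** For $i=1,2$ put
$$\Lambda_i(t,x,p)=\min_v\{M(t,x,v)+i|v|^2-\langle p,v\rangle\}.$$
These functions are $K(t)$-Lipschitz in $x$ and $\alpha R$-Lipschitz in $p$. They satisfy $\Lambda_1\le\Lambda_2\le k(t)|x|$.

For $s>0$, let $D_s(t,p)\subset B(0,K(t))$ be the closed convex hull of the gradients of $\Lambda_2(t,\cdot,p)$ at its points of differentiability in $\{|y|<s\}$. The support function of $D_s(t,p)$ is a supremum of difference quotients of $\Lambda_2(t,\cdot,p)$ within this open ball, and countably many suffice. It is therefore jointly measurable and lsc in $p$. Consequently
$$\chi(t,x,q,p)=(s-|x|)^+\,d(q,D_s(t,p))$$
is measurable, convex in $q$, and upper semicontinuous in $(x,p)$. For $|q|\le k(t)$ we have $0\le\chi\le2sK(t)$.

We claim that for all $x,p$ there is $q\in B(0,k(t))$ with

$$\Lambda_1(t,x,p)+\chi(t,x,q,p)\le\langle q,x\rangle.\tag{20}$$

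If $|x|\ge s$, take $q=k(t)x/|x|$. Let $|x|<s$ and write $D=D_s(t,p)$. For every $|y|\le s$,
$$\Lambda_2(t,x,p)\le\Lambda_2(t,y,p)+\max_{\xi\in D}\langle\xi,x-y\rangle\le\max_{\xi\in D}\{k(t)|y|+\langle\xi,x-y\rangle\}.$$
Minimize over $y$ and apply the minimax theorem. We obtain $\xi\in D$ with
$$\Lambda_2(t,x,p)\le\langle\xi,x\rangle-s(|\xi|-k(t))^+ .$$
Let $q$ be the projection of $\xi$ onto $B(0,k(t))$. The right side is at most $\langle q,x\rangle-(s-|x|)|\xi-q|$, which proves (20).

**3. The fixed point.** We use the partition of unity argument of Browder [4]. The convex set
$$\mathcal K=X\times\mathcal N\times\{q\in L^1:|q|\le k\}$$
is compact and metrizable in the product of the uniform, weak* and weak topologies. On $\mathcal K$ the associated functions $P$ are uniformly bounded, and both $P\in L^1$ and $P(0)$ depend continuously on $(\mu,q)$. Put
$$\beta(b)=\min_{|a|\le\alpha}(|a|^2-\langle b,a\rangle).$$
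This function is continuous and nonpositive, and it vanishes only at $b=0$.

Call $\zeta'=(x',\mu',q')\in\mathcal K$ a *reply* to $\zeta=(x,\mu,q)\in\mathcal K$ if, with $P$ associated with $(\mu,q)$,

$$\|x'\|_{1,2}^2+\int_0^TM(t,x,\dot x')\,dt+\langle\mu+q,x'\rangle<\beta(P(0))+\int_0^T\Lambda_1(t,x,P)\,dt+s^3,\tag{21}$$

$$\psi(x)+\int_0^T\big(\Lambda_1(t,x,P)+\chi(t,x,q',P)\big)\,dt<\langle\mu'+q',x\rangle+s^3.\tag{22}$$

Every $\zeta$ has a reply. For (21), use (6) and choose $x'(0)$ and $\dot x'(t)$ attaining the minima in $\beta$ and $\Lambda_1$. For (22), use (19) and a measurable selection in (20).

For fixed $\zeta'$, the set of $\zeta$ to which it is a reply is open. Indeed, the integral of $\chi$ is upper semicontinuous in $\zeta$ by Fatou's lemma, and all other terms are continuous.

Cover $\mathcal K$ by finitely many such sets, with replies $\zeta^i=(x^i,\mu^i,q^i)$, and let $(\phi_i)$ be a subordinate partition of unity. By Brouwer's theorem, the map $\theta\mapsto(\phi_i(\sum_l\theta_l\zeta^l))_i$ of the simplex into itself has a fixed point $\theta$. Put $\zeta=(x,\mu,q)=\sum\theta_i\zeta^i$. Then $\zeta^i$ is a reply to $\zeta$ whenever $\theta_i>0$.

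Chattering among the $\dot x^i$ with weights $\theta_i$ and using (13), we get
$$\psi(x)+\sum_i\theta_i\int_0^TM(t,x,\dot x^i)\,dt\ge0 .$$
Averaging (21) and using convexity of the squared norm therefore gives

$$\|x\|_{1,2}^2-\psi(x)+\langle\mu+q,x\rangle<\beta(P(0))+\int_0^T\Lambda_1(t,x,P)\,dt+s^3.\tag{23}$$

By convexity of $\chi$ in $q$, (22) holds with $(\mu',q')=(\mu,q)$. Adding it to (23), we obtain

$$\|x\|_{1,2}^2-\beta(P(0))+\int_0^T\chi(t,x,q,P)\,dt<2s^3.\tag{24}$$

**4. The limit $s\to0$.** Denote the objects just found by $x_s,\mu_s,q_s,P_s$. All three terms on the left of (24) are nonnegative. Hence $P_s(0)\to0$ and $\|x_s\|_\infty=O(s^{3/2})$. For small $s$ we thus have $\|x_s\|_\infty\le s/2$, and so
$$\int_0^Td(q_s(t),D_s(t,P_s(t)))\,dt\le4s^2 .$$
Along a sequence $s\to0$ we may assume that $(\mu_s,q_s)\to(\mu,q)$, that $P_s\to P$ a.e., and that the last integrand tends to zero a.e. Then $\mu\in\mathcal N$, $|q|\le k$ and $P(0)=0$.

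From (23), $\int\Lambda_1(t,0,P)\,dt\ge0$. Since $\Lambda_1(t,0,\cdot)\le0$, the integrand vanishes a.e. This is the inequality in (15).

Fix $t$ at which that inequality and the pointwise convergences hold. Let $\xi$ be the gradient of $\Lambda_2(t,\cdot,P_s(t))$ at a point $y$ with $|y|<s$, and let $v$ attain the corresponding minimum. For all $(y',v')$,
$$M(t,y',v')\ge\Lambda_2(t,y',P_s(t))-2|v'|^2+\langle P_s(t),v'\rangle,$$
with equality at $(y,v)$. Hence $(\xi,P_s(t)-4v)\in\partial M(t,y,v)$. Moreover,
$$\langle P(t),v\rangle-|v|^2-K(t)s\le M(t,y,v)\le k(t)s-2|v|^2+\langle P_s(t),v\rangle .$$
It follows that $|v|^2\le2K(t)s+\alpha R|P_s(t)-P(t)|$. Thus $v$ and $M(t,y,v)$ tend to zero with $s$, uniformly in the choice of $y$ and $v$.

For every $\delta>0$ we therefore have $D_s(t,P_s(t))\subset\Gamma_M^\delta(t,P(t))$ when $s$ is small. Proposition 3.1 gives the inclusion in (15), so $(\mu,q)$ is a multiplier.

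**5. The limit $j\to\infty$.** We now have multipliers $(\mu_j,q_j)$ with $|q_j|\le k$ and
$$\mu_j=b_{0j}\delta_0+b_{1j}\delta_T+\nu_j,\qquad(b_{0j},b_{1j})\in\operatorname{conv}\partial\ell(0),\qquad d(\nu_j,\mathcal F_j)\le2/j .$$
Step 2 of Subsection 4.2 applies with $k$ as the summable bound. It yields (1), (3), the bound $|q|\le k$, and (4) a.e. on $S$. The limit $(b_0,b_1)$ belongs to $\overline{\operatorname{conv}}\,\partial\ell(0)$. The limit $\nu$ belongs to $\bigcap_j\mathcal F_j$, which equals $\partial_c\varphi(0)$ by upper semicontinuity of the support function. This proves (2'). ∎

### 5.2. Proof of Theorem 2.3

Fix $t$. For a rational point $u'$ and a rational $\gamma>0$, consider the open set of $z$ that have a neighborhood $U$ such that $L(t,\cdot,\cdot)$ is bounded on $U\times B(u',\gamma)$. On this set $L_\gamma(t,\cdot,u')$ is locally bounded and Borel. Let $Z(t)$ be the union, over all such $u'$ and $\gamma$, of the points of this set that are not Lebesgue points of that function. It is a null set and depends only on $L$.

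Let $\bar x(t)\notin Z(t)$, and let $u$ be as in the statement. There are a constant $b$, a rational $\gamma>0$ and a neighborhood $U$ of $\bar x(t)$ such that $|L(t,\cdot,\cdot)|\le b$ on $U\times B(u,2\gamma)$.

Take a rational $u'$ with $d=|u'-u|\le\gamma$. Then $\gamma$ is admissible for $(t,u')$. Also $u'$ is a convex combination of $u\in B(u',\gamma)$ and another point of this ball, the latter having weight $d/(d+\gamma)$. By (3),
$$\bar L(t)+\langle p(t),u'-\dot{\bar x}(t)\rangle\le L^\sharp(t,u')\le L_\gamma(t,\bar x(t),u')\le L(t,\bar x(t),u)+2bd/\gamma .$$
Letting $u'\to u$ gives (5). ∎
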